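# Matrices that Share the Krylov Residual Spaces of Several Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenbaum and Strakoš showed that the Krylov residual spaces $AK_k(A,v)$, $k=1,\dots,n$, of a nonsingular $n$ by $n$ matrix and one cyclic vector are also generated by a matrix with any prescribed nonzero eigenvalues. We determine how far this extends when one complex matrix must reproduce the first $m$ spaces for each of $s$ vectors. For every cyclic first vector and almost every second vector, all $n$ spaces of both can be kept while the nonzero eigenvalues are chosen freely. For $s\ge3$, a nonderogatory matrix $A$, and almost all vectors, the attainable spectra form a set of dimension exactly
$$\min\Big\{n,\ 1+s\sum_{l=0}^{s-1}\max\{n-(s-1)m-l,\,0\}\Big\}.$$
For fixed $s\ge 3$, the eigenvalues thus remain free for $(1/s+1/s^2)n+O(1)$ steps and no longer.

As an application, we show that any two nonincreasing GMRES convergence curves that terminate at step $n$ are produced by a single matrix with any prescribed nonzero eigenvalues. The two initial residuals, with the prescribed norms, may be given in advance, provided they are neither parallel nor orthogonal.

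## 1 Introduction

When the GMRES method [16] is applied to a nonsingular linear system $Ax=b$ with initial residual $v$, its residual at step $k$ is the component of $v$ orthogonal to the *Krylov residual space*
$$AK_k(A,v)=[Av,\dots,A^kv].$$
Here brackets denote the span, and $K_k(A,v)=[v,\dots,A^{k-1}v]$. Matrices that generate the same Krylov residual spaces from $v$ therefore produce the same residuals. Conversely, the residuals determine the spaces as long as their norms decrease strictly.

Greenbaum and Strakoš [8] characterized these matrices when $v$ is cyclic, that is, when $K_n(A,v)=\mathbf C^n$. They proved that every set of $n$ nonzero eigenvalues occurs among them. Greenbaum, Pták, and Strakoš [7] showed that any nonincreasing convergence curve can be prescribed along with the eigenvalues, and Arioli, Pták, and Strakoš [1] parametrized the resulting systems. Later work has dealt with Ritz values [4], harmonic Ritz values [3], restarts [17], pairs of curves arising from weighting or preconditioning [13], and Toeplitz structure [2].

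Each of those constructions is fitted to one right-hand side. Kubínová and Soodhalter [12] treat $s$ right-hand sides, but for block GMRES. That method minimizes over the sum of the $s$ spaces and, in the absence of breakdown, ends after $n/s$ steps.

We consider $s$ separate GMRES computations with the same matrix, each lasting $m$ steps. Can the eigenvalues still be changed at will, with no effect on any of the computations? The question becomes difficult when $sm>n$. The Krylov vectors are then linearly dependent, so one can no longer define the new matrix on them one at a time.

For $s=2$ the answer is yes, even with $m=n$. Under the hypotheses of [8], the conclusion of [8] holds for the given vector and almost every second vector simultaneously.

For $s\ge3$ the answer depends on the integers
$$c=n-(s-1)m,\qquad \delta=\sum_{l=0}^{s-1}\max\{c-l,0\}. \tag{1}$$
Let $A$ be nonderogatory, meaning that it has a cyclic vector. We prove that each prescribed set of nonzero eigenvalues is attainable for almost all initial residuals if and only if $s\delta\ge n-1$. When $n>1+s(s-1)(s-2)/2$, this condition reads
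$$m\ \le\ \frac{s+1}{s^2}\,n-\frac12+\frac1{s^2(s-1)}. \tag{2}$$
For three vectors it is $m\le 4(n-1)/9$. Past the threshold, we find the exact number of parameters in the spectrum that remain free.

Throughout, $n\ge2$ and $1\le m\le n$. Arithmetic is exact, and the matrices constructed may be complex even if the data are real. *Almost all* means all outside a proper algebraic subset, and the *dimension* of a set is that of its Zariski closure. We describe the spectrum of $B$ by the polynomial
$$\chi_B(t)=\det(I-tB),$$
regarded as a point of $\mathbf C^n$. The polynomials arising from nonsingular matrices, namely those of degree exactly $n$ with constant term one, are called *admissible*.

Section 2 characterizes the matrices that share the spaces of several vectors. Section 3 treats two vectors, and section 4 treats three or more. Section 5 lists some remaining questions.

## 2 Matrices that Generate the Same Spaces from Several Vectors

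Let $A$ be nonsingular, let $V=(v_1,\dots,v_s)$, and write $K^i_k=K_k(A,v_i)$, with $K^i_0=\{0\}$. The *class* $\mathcal C(A,V)$ consists of the nonsingular matrices $B$ for which
$$BK_k(B,v_i)=AK_k(A,v_i),\qquad k=1,\dots,m,\quad i=1,\dots,s. \tag{3}$$
Our object is the set $\mathcal P(A,V)=\{\chi_B: B\in\mathcal C(A,V)\}$. It does not change when $(A,V)$ is replaced by $(SAS^{-1},SV)$. Let $\mathcal E(A,V)$ be the algebra of matrices that leave every $K^i_k$, $k\le m$, invariant.

**Lemma 1.** The class $\mathcal C(A,V)$ consists of the matrices $AX$ with $X\in\mathcal E(A,V)$ nonsingular. Each member $B$ satisfies $K_k(B,v_i)=K^i_k$ for $k\le m+1$.

*Proof:* Since $K_{k+1}(B,v)=[v]+BK_k(B,v)$, condition (3) implies the second assertion. It then says that $BK^i_k=AK^i_k$, so $A^{-1}B\in\mathcal E(A,V)$. Conversely, let $B=AX$ as stated. If $k\le m$ and $K_k(B,v_i)=K^i_k$, then $BK_k(B,v_i)=AK^i_k$, and hence $K_{k+1}(B,v_i)=K^i_{k+1}$. Induction gives (3). □

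We say that $(A,V)$ is in *general position* if
$$\dim\,(K^1_{k_1}+\dots+K^s_{k_s})=\min\{n,\ k_1+\dots+k_s\}\quad\text{whenever } 0\le k_i\le m+1. \tag{4}$$
By Lemma 1, this property is shared by all members of a class. If $A$ has a cyclic vector $v$, it holds for almost all $V$. Indeed, each condition in (4) requires a matrix to have maximal rank, and it is met by $v_i=A^{k_1+\dots+k_{i-1}}v$.

When $1\le c<m$, general position gives $\mathbf C^n=K^i_c\oplus O_i$, where $O_i=\sum_{j\ne i}K^j_m$. Let $\mathcal E_i$ be the space of matrices that vanish on $O_i$ and leave $K^i_1,\dots,K^i_c$ invariant. Its elements correspond to upper triangular matrices of order $c$.

**Theorem 1.** Let $(A,V)$ be in general position.

(a) If $s=2$ and $m=n$, there is a nonsingular matrix $W$ whose $k$th column spans $K^1_k\cap K^2_{n-k+1}$. The matrix $T=W^{-1}AW$ is tridiagonal, and $\mathcal C(A,V)$ consists of the matrices $WTDW^{-1}$ with $D$ diagonal and nonsingular.

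(b) If $s\ge3$ and $(s-1)m<n<sm$, then $\mathcal E(A,V)=\mathbf CI\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_s$.

(c) If $s\ge3$ and $(s-1)m\ge n$, then $\mathcal C(A,V)$ consists of the nonzero multiples of $A$.

*Proof:* (a) By (4), $K^1_k\cap K^2_{n-k+1}$ is a line contained in neither $K^1_{k-1}$ nor $K^2_{n-k}$. The first $k$ columns of $W$ therefore span $K^1_k$, and the last $k$ span $K^2_k$. In this basis $A$ is both upper and lower Hessenberg, and $\mathcal E(A,V)$ is the algebra of diagonal matrices.

For (b) and (c) we first prove the following statement, using the configuration of lines determined by three flags, as in [5].

> (∗) Let $0\le k_i\le m$ and $\omega=\sum k_i-n\ge1$, and suppose that $k_i\ge\omega-1$ for all $i$. For each $X\in\mathcal E(A,V)$ there is a scalar $\alpha$ such that, for every $i$, $X=\alpha I$ on $K^i_{k_i}\cap\sum_{j\ne i}K^j_{k_j}$.

The matrix $X$ acts componentwise on
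$$\mathcal W=\{(x_1,\dots,x_s): x_i\in K^i_{k_i},\ x_1+\dots+x_s=0\},$$
which has dimension $\omega$. We must show that it acts as a scalar, so we may assume $\omega\ge2$.

Let $j=(j_1,j_2,j_3)$ satisfy $0\le j_a\le\omega-1$ and $|j|=j_1+j_2+j_3\le\omega$. The subspace $\mathcal W(j)$ on which $x_a\in K^a_{k_a-j_a}$ for $a=1,2,3$ is invariant, and by (4) its dimension is $\omega-|j|$. If $|j|=\omega-2$, the plane $\mathcal W(j)$ contains the three invariant lines $\mathcal W(j+e_a)$. They are distinct, because $\mathcal W(j+e_a+e_b)=\{0\}$ for $a\neq b$. Hence $X$ is scalar on this plane.

Any two triples with sum $\omega-1$ are connected by moves $j+e_a\mapsto j+e_b$. Thus $X$ has the same eigenvalue on all the lines. These lines span $\mathcal W$, since $\mathcal W(j)=\mathcal W(j+e_1)+\mathcal W(j+e_2)$ whenever $|j|\le\omega-2$. This proves (∗).

(b) Apply (∗) with all $k_i=m$, so that $\omega=m-c$. Define $X_i\in\mathcal E_i$ to be $X-\alpha I$ on $K^i_c$ and zero on $O_i$. Since $K^i_m=K^i_c\oplus(K^i_m\cap O_i)$, we have $X_i=X-\alpha I$ on all of $K^i_m$. The spaces $K^i_m$ span $\mathbf C^n$, so $X=\alpha I+\sum X_i$.

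Conversely, $\mathcal E_i\subset\mathcal E(A,V)$, because the elements of $\mathcal E_i$ have range in $K^i_c$. The sum is direct: restriction to the nonzero space $K^1_m\cap O_1$ determines $\alpha$, and restriction to $K^i_c$ then determines $X_i$.

(c) Choose $k_2\ge\dots\ge k_s\ge0$ with sum $n$ and $k_2-k_s\le1$, and set $k_1=k_2$. Then $k_i\le m$ and $\omega=k_1$, so (∗) applies. For every $i$ we have $\sum_{j\ne i}K^j_{k_j}=\mathbf C^n$. Hence $X=\alpha I$ on every $K^i_{k_i}$, and so on $\mathbf C^n$. □

The remaining sections use three known facts.

**Fact 1** (Friedland [6]). If all principal minors of a complex $n$ by $n$ matrix $T$ are nonzero, then any $n$ prescribed numbers are the eigenvalues of $TD$ for at least one and at most $n!$ diagonal matrices $D$.

**Fact 2** (Chevalley; see [10]). Call a set constructible if it is a finite Boolean combination of algebraic sets. Projections of constructible sets are constructible, and so is the set of points over which the fiber has at least a given dimension. A constructible subset of $\mathbf C^k$ that contains a Euclidean open set contains almost all points.

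In particular, the conditions that $\mathcal P(A,V)$ contain a given polynomial, contain all admissible polynomials, or have at least a given dimension define constructible sets of pairs $(A,V)$.

**Fact 3.** Let $H:\mathbf C^k\to\mathbf C^n$ be rational and without poles on a closed ball centered at $x^0$. Suppose that $H$ takes the value $H(x^0)$ nowhere else in the ball. If a rational map $\tilde H$ without poles on the ball is uniformly close enough to $H$ there, then its image of the ball has dimension $k$. If $k=n$, this image contains a neighborhood of $H(x^0)$.

For the first assertion, note that the fiber of $\tilde H$ through $x^0$ misses the boundary sphere. It is therefore finite within the ball, and the fiber dimension theorem [10] applies. The second assertion is Rouché's theorem in several variables; see [9, Chapter 5].

## 3 Two Initial Residuals

### 3.1 Equivalent Matrices with Prescribed Eigenvalues

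The eigenvalue theorem of [8] is obtained from the next result by ignoring $v_2$.

**Theorem 2.** Let $A$ be nonsingular and let $v_1$ be cyclic for $A$. For almost every $v_2$ the following holds. Given any $n$ nonzero numbers, there are at least one and at most $n!$ matrices $B$ with these eigenvalues such that
$$BK_k(B,v_i)=AK_k(A,v_i),\qquad k=1,\dots,n,\quad i=1,2.$$

*Proof:* By Theorem 1(a) and Fact 1, it suffices that $(A,V)$ be in general position and that $T$ have nonzero principal minors. These conditions define a Zariski open set of vectors $v_2$. We need only show that it is not empty.

Let $T$ be tridiagonal, with subdiagonal entries $1$, superdiagonal entries $\epsilon$, and diagonal $x\in\mathbf C^n$. At $\epsilon=0$, the equation $\chi_T=\chi_A$ has finitely many solutions $x$, namely the orderings of the eigenvalues of $A$. At each of them all principal minors are nonzero. By Fact 3, for small $\epsilon\ne0$ there is a nearby solution, and its principal minors are still nonzero.

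For this $T$, the spaces $K_k(T,e_1)$ and $K_k(T,e_n)$ are spanned by the first and the last $k$ unit vectors, respectively. In their Krylov bases, $(T,e_1)$ and $(A,v_1)$ give the same companion matrix. Hence $A=STS^{-1}$ with $Se_1=v_1$, and $v_2=Se_n$ satisfies the conditions. □

### 3.2 Prescribed Convergence Curves

The same characterization extends the theorem of [7] to two right-hand sides.

**Theorem 3.** Let $v_1,v_2$ be linearly independent and not orthogonal, and let
$$\|v_i\|=\rho^i_0\ge\rho^i_1\ge\dots\ge\rho^i_{n-1}>\rho^i_n=0,\qquad i=1,2.$$
There is a matrix with any $n$ prescribed nonzero eigenvalues for which GMRES, started from the residual $v_i$, has residual norms $\rho^i_0,\dots,\rho^i_n$, for both $i=1$ and $i=2$.

*Proof:* Let $Y^1,Y^2$ be complete flags, with $\dim Y^i_k=k$, and put $Z^i_k=[v_i]+Y^i_{k-1}$. Suppose that $v_i\notin Y^i_{n-1}$ and that
$$Y^1_k\cap Y^2_{n-k}=Z^1_k\cap Z^2_{n-k}=\{0\},\qquad 0<k<n.$$
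Choose bases with $x_k\in Z^1_k\cap Z^2_{n-k+1}$ and $y_k\in Y^1_k\cap Y^2_{n-k+1}$, and define $A$ by $Ax_k=y_k$. Then $AZ^i_k=Y^i_k$, so induction gives $K_k(A,v_i)=Z^i_k$.

Call the pair of flags *good* if, in addition, $A$ has nonzero principal minors in the basis $x_k$. This does not depend on the scaling of the bases, and the good pairs form a Zariski open set. By Theorem 1(a) and Fact 1, a good pair is the pair of sequences of Krylov residual spaces of a matrix with any prescribed nonzero eigenvalues. It remains to find a good pair with $\operatorname{dist}(v_i,Y^i_k)=\rho^i_k$.

We first find a good pair with $Y^i_{n-1}=v_i^\perp$. Let $T$ be tridiagonal with off-diagonal entries $1$ and diagonal $(\alpha,2,\dots,2,\beta)$. Its contiguous principal minors of order $k<n$ are among $k\alpha-k+1$, $k+1$, and $k\beta-k+1$. With $a=(n-1)\alpha-n+2$ and $b=(n-1)\beta-n+2$, its determinant is $(ab-1)/(n-1)$. We require
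$$ab=\frac{|v_1^*v_2|^2}{\|v_1\|^2\|v_2\|^2}\in(0,1).$$
Every principal minor is a product of contiguous ones, so all are nonzero except for finitely many values of $a$.

Put $u_1=e_1$, $u_2=e_n$, $\ell_1=e_n^TT^{-1}$, and $\ell_2=e_1^TT^{-1}$. Then $TK_{n-1}(T,u_i)=\ker\ell_i$, and Cramer's rule gives
$$\frac{(\ell_1u_2)(\ell_2u_1)}{(\ell_1u_1)(\ell_2u_2)}=ab.$$
After rescaling the $u_j$ and $\ell_i$, we therefore have $\ell_iu_j=v_i^*v_j$. This $2$ by $2$ matrix is nonsingular, so there is a nonsingular $S$ with $Su_j=v_j$ and $v_i^*S=\ell_i$. The Krylov residual spaces of $STS^{-1}$ form a good pair with $Y^i_{n-1}=v_i^\perp$.

Now, as in [7], choose an orthonormal basis in which the $k$th coordinate of $v_i$ is $((\rho^i_{k-1})^2-(\rho^i_k)^2)^{1/2}$. Its flag $\hat Y^i$ has the required distances from $v_i$. Let $G_i\cong GL(n-1,\mathbf C)$ be the group that fixes $v_i$ and preserves $v_i^\perp$. Dilating $v_i^\perp$ by a factor tending to infinity carries $\hat Y^i_k$, $k<n$, in the limit to its orthogonal projection onto $v_i^\perp$; here we use $v_i\notin\hat Y^i_{n-1}$. Moreover, $G_i$ is transitive on the flags of $v_i^\perp$.

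The good pair found above thus lies in the closure of the orbit of $(\hat Y^1,\hat Y^2)$. So the elements of $G_1\times G_2$ that carry $(\hat Y^1,\hat Y^2)$ to a good pair form a nonempty Zariski open set. The unitary group is Zariski dense in the general linear group, so this set contains a pair of unitary matrices. These preserve the distances. □

Orthogonal vectors cannot be allowed in general. If $n=2$ and the first step stagnates from both $e_1$ and $e_2$, the matrix has trace zero. The same example shows that "almost every" cannot be dropped from Theorem 2.

## 4 Three or More Initial Residuals Give a Sharp Threshold

**Theorem 4.** Let $A$ be nonsingular and nonderogatory, let $s\ge3$, and let $\delta$ be given by (1).

(a) If $s\delta\ge n$, then for almost all $V$, the set $\mathcal P(A,V)$ contains every admissible polynomial.

(b) If $s\delta\le n-1$, then $\dim\mathcal P(A,V)\le s\delta+1$ whenever $(A,V)$ is in general position. Equality holds for almost all $V$.

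(c) If $s\delta=n-1$, then each admissible polynomial belongs to $\mathcal P(A,V)$ for almost all $V$. Here the exceptional set may depend on the polynomial.

If $s\delta<n-1$, part (b) shows that $\chi\notin\mathcal P(A,V)$ for almost all pairs $(V,\chi)$. This gives the criterion stated in section 1. To obtain (2), note that $\delta\ge sc-s(s-1)/2$, with equality if $c\ge s-1$, while $s\delta\le s(s-1)(s-2)/2$ if $c<s-1$.

The proof occupies the rest of this section. We first dispose of two simple ranges.

If $c\le0$, then $\delta=0$, and the result is Theorem 1(c).

If $sm\le n$, then $s\delta\ge sc\ge n$, and we must prove (a). Choose $k_i\ge m$ with sum $n$, put $\sigma_i=k_1+\dots+k_{i-1}$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Define
$$x_{\sigma_i+1}=v_i,\qquad x_{j+1}=(A-\lambda_jI)x_j\quad(\sigma_i<j<\sigma_i+k_i).$$
If $v$ is cyclic and $v_i=\prod_{j\le\sigma_i}(A-\lambda_jI)v$, these vectors form a basis in which $A$ is lower bidiagonal and so has nonzero principal minors. Hence for almost all $V$ they form a basis in which $A$ has nonzero principal minors. Matrices diagonal in this basis belong to $\mathcal E(A,V)$, and Fact 1 gives (a).

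From now on we assume that
$$c\ge1,\qquad d:=sm-n=m-c\ge1.$$

### 4.1 The Upper Bound

Let $(A,V)$ be in general position. The class is a Zariski open subset of the linear space $A\mathcal E(A,V)$. By Newton's identities, it suffices to show that the differential of
$$B\mapsto(\operatorname{tr}B,\dots,\operatorname{tr}B^n)$$
has rank at most $s\delta+1$ at every point of the class. All members have the same class and are in general position, so we may take $B=A$. The derivative in the direction $AX$ is $(j\operatorname{tr}(A^jX))_{j=1}^n$.

By Theorem 1(b), it is enough to show that this map has rank at most $\delta$ on each $\mathcal E_i$. If $c\le s$, this holds because $\dim\mathcal E_i=c(c+1)/2=\delta$.

Otherwise put $\kappa=c-s$. By (4),
$$\mathbf C^n=K^i_{\kappa+1}\oplus\bigoplus_{j\ne i}K^j_{m+1}.$$
Consider the matrices $Z$ that vanish on $v_i$ and on $K^j_{m+1}$, $j\ne i$, and satisfy $ZA^kv_i\in AK^i_k$ for $k=1,\dots,\kappa$. They form a space of dimension $\kappa(\kappa+1)/2$. Each has range in $AK^i_\kappa$ and leaves every $AK^i_k$ and every $K^i_k$ invariant. Therefore
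$$X=Z-A^{-1}ZA$$
belongs to $\mathcal E_i$, and $\operatorname{tr}(A^jX)=0$ for all $j$. If $X=0$, then $Z$ commutes with $A$ and annihilates $v_1,\dots,v_s$, so $Z=0$. The rank on $\mathcal E_i$ is thus at most
$$\frac{c(c+1)}2-\frac{\kappa(\kappa+1)}2=\delta.$$

### 4.2 Equivalent Polynomial Matrices

For the lower bounds we describe $(A,V)$ by an $s$ by $s$ polynomial matrix, as is customary in linear systems theory [11]. Each row can then be varied separately, and the spectrum is given by a determinant. A determinant with independently varying rows also occurs in decentralized pole placement [14]. Here the permitted variations are dictated by (3), and we have to identify them.

Choose $n_1\ge\dots\ge n_s$ with sum $n$ and $n_1-n_s\le1$, and put $d_j=m-n_j$. Then $d_j\ge0$, $\sum d_j=d$, and $n_j\ge c\ge1$. Let $\Pi_\mu$ denote the polynomials of degree at most $\mu$, with $\Pi_{-1}=\{0\}$. Define
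$$\mathcal Q=\{\text{columns }q\text{ of length }s: q_j\in\Pi_{d_j}\},\qquad \mathcal R_\mu=\{\text{rows }f\text{ of length }s: f_j\in\Pi_{\mu-d_j}\}.$$
Thus $\dim\mathcal Q=d+s$, and $fq\in\Pi_\mu$ for $f\in\mathcal R_\mu$, $q\in\mathcal Q$. Put
$$\mathcal Q_k(f)=\{q\in\mathcal Q:\ t^k\text{ divides }fq\}.$$
Two rows $f,g\in\mathcal R_m$ are *equivalent* if $\mathcal Q_k(f)=\mathcal Q_k(g)$ for all $k\le m$, and $g-\alpha f\in\mathcal R_{m-1}$ for some $\alpha\ne0$.

An $s$ by $s$ matrix $F$ with rows in $\mathcal R_m$ is *proper* if $\deg\det F=n$ and $\det F(0)\ne0$. Whenever $\det F(0)\ne0$, we write $\chi_F=\det F/\det F(0)$. A proper matrix $F$ *represents* $(A,V)$ if the map
$$\Gamma:\mathbf C[t]^s\to\mathbf C^n,\qquad \Gamma p=\sum_i p_i(A^{-1})A^mv_i,$$
is onto and annihilates the columns of $F$. In the next lemma, $A$ may be any nonsingular matrix.

**Lemma 2.** Every proper matrix represents some pair. If $F$ represents $(A,V)$, then:

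(a) $\chi_A=\chi_F$.

(b) Given a neighborhood of $F$, every pair sufficiently close to $(A,V)$ is represented by a matrix in that neighborhood.

(c) If $G$ is proper and each of its rows is equivalent to the corresponding row of $F$, then $\chi_G\in\mathcal P(A,V)$.

*Proof:* By the Smith normal form, $\mathbf C[t]^s/F\mathbf C[t]^s$ has dimension $n$, and multiplication by $t$ on it has characteristic polynomial proportional to $\det F$. Let $A$ be the inverse of this multiplication, and let $v_i$ be the coset of $t^me_i$. Then $F$ represents this pair. For any pair represented by $F$, comparison of dimensions gives $\ker\Gamma=F\mathbf C[t]^s$, and (a) follows.

Since $\deg\det F=\sum n_j$, the coefficients of $t^{n_j}$ in the respective columns of $F$ form a nonsingular matrix. Hence $\deg Fq=\max_j(n_j+\deg q_j)$. For $\mu\ge n_1-1$, the kernel of $\Gamma$ on $\Pi_\mu^s$ therefore has dimension $s(\mu+1)-n$, and $\Gamma$ maps $\Pi_\mu^s$ onto $\mathbf C^n$. The kernel of a surjective linear map varies continuously with the map. Applying this to column $j$ of $F$, with $\mu=n_j$, proves (b). We also see that the kernel of $\Gamma$ on $\Pi_m^s$ is $F\mathcal Q$.

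For (c), let $f,g$ be the $i$th rows of $F,G$. Let $\phi_k(q)$ and $\psi_k(q)$ be the coefficients of $t^k$ in $fq$ and $gq$. Equivalence gives
$$[\phi_0,\dots,\phi_k]=[\psi_0,\dots,\psi_k]\quad(k<m),\qquad\psi_m=\alpha\phi_m.$$
For $k<m$ we can thus write $\psi_k=\sum_{j\le k}u_{kj}\phi_j$ with $u_{kk}\ne0$. (If $\phi_k$ depends on its predecessors, take $u_{kk}=1$.) These relations define an invertible map $U_i$ of $\Pi_m$ with $U_i(fq)=gq$. It preserves $[t^m]$ and each space $[t^{m-1},\dots,t^{m-k}]$.

Let $G$ represent $(A',V')$, with associated map $\Gamma'$. The map $U=U_1\oplus\dots\oplus U_s$ takes $F\mathcal Q$ onto $G\mathcal Q$. Hence there is a nonsingular $S$ with $S\Gamma=\Gamma'U$ on $\Pi_m^s$. Since $\Gamma(t^{m-k}e_i)=A^kv_i$, the matrix $S$ takes $[v_i]$ to $[v_i']$ and $AK_k(A,v_i)$ to $A'K_k(A',v_i')$ for $k\le m$. Therefore $S^{-1}A'S\in\mathcal C(A,V)$. □

### 4.3 The Freedom in One Row

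Let $N$ be a matrix with columns $w_1,\dots,w_{s-1}\in\mathcal Q$. Call $N$ *regular* if $g\mapsto gN$ is a bijection from $\mathcal R_{d-1}$ to $\Pi_{d-1}^{s-1}$. Both spaces have dimension $(s-1)d$, and regularity is an open condition. Put
$$o_l=\min\{d+l,\,m\},\qquad \mathcal L(N)=\{g\in\mathcal R_{m-1}:\ t^{o_l}\text{ divides }gw_l\text{ for all }l\}.$$
A row $f\in\mathcal R_m$ is *adapted* to $N$ if $f(0)\ne0$ and each $fw_l$ vanishes at zero to order at least $o_l$, the order being exactly $o_l$ when $o_l<m$.

**Lemma 3.** Let $N$ be regular and let $f$ be adapted to $N$.

(a) The spaces $\mathcal Q_k(f)$, $k\le m$, depend only on $N$.

(b) Every $\tilde f\in\mathcal R_m$ near $f$ is adapted to a regular matrix $\tilde N$, with $\tilde N\to N$ as $\tilde f\to f$. For each $b\in\mathcal L(N)$ there is also a row $\tilde b\in\mathcal L(\tilde N)$ with $\tilde b\to b$.

*Proof:* Since $\dim\mathcal R_d=\dim\Pi_d^{s-1}+1$, there is a nonzero $h\in\mathcal R_d$ with $hN=0$. We have $h(0)\ne0$, since otherwise $h/t$ would contradict regularity. Regularity also provides a polynomial matrix $M$ with $MN=I$. Thus $N$ has rank $s-1$ over the rational functions.

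Suppose that $q\in\mathcal Q$ and $hq=0$. Then $q=\sum x_lw_l$ with rational $x_l$, and $(gN)x=gq\in\Pi_{d-1}$ for every $g\in\mathcal R_{d-1}$. Taking $gN=e_l^T$ shows that $x_l$ is a polynomial. Taking $gN=t^{d-1}e_l^T$ shows that it is constant. Since $\deg hq\le d$ for all $q\in\mathcal Q$, we obtain
$$\mathcal Q_{d+1}(h)=[w_1,\dots,w_{s-1}].$$

The row $f-fNM$ annihilates $N$, so it equals $\varphi h$ for a rational function $\varphi$. As $h(0)\ne0$, $\varphi$ has no pole at zero. As $t^{d+1}$ divides $fN$, we have $f\equiv\varphi h\pmod{t^{d+1}}$, and $f(0)\neq0$ gives $\varphi(0)\ne0$. Hence $\mathcal Q_k(f)=\mathcal Q_k(h)$ for $k\le d+1$. The prescribed orders of the $fw_l$ now give
$$\mathcal Q_{d+l}(f)=[w_l,\dots,w_{s-1}],\qquad 1\le l\le c, \tag{5}$$
where the span is zero for $l\ge s$. This proves (a).

By (5), the $o_l$ linear equations defining $\mathcal Q_{o_l}(f)$ are independent. So $\mathcal Q_{o_l}(\tilde f)$ contains a vector $\tilde w_l$ that tends to $w_l$. These vectors form $\tilde N$, and the remaining conditions on $\tilde N$ and $\tilde f$ are open. Finally, regularity and multiplication by powers of $t$ show that $g\mapsto gN$ maps $\mathcal R_{m-1}$ onto $\Pi_{m-1}^{s-1}$. The equation $\tilde b\tilde N=bN$ therefore has a solution $\tilde b\in\mathcal R_{m-1}$ tending to $b$. □

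The next lemma is the main step. It shows that a single entry of a row can be varied with $\min\{n_i,\delta\}$ parameters. Let $\pi_i$ extract the $i$th entry of a row.

**Lemma 4.** Fix $i$.

(a) If $\delta\ge n_i$, there is a regular $N$ such that $\pi_i\mathcal L(N)=\Pi_{n_i-1}$ and $\mathcal L(N)$ contains an adapted row with $i$th entry $1$.

(b) Suppose that $\delta\le n_i$, and let $a$ be a polynomial of degree $n_i$ with $a(0)=1$. There are a regular $N$ with $\dim\pi_i\mathcal L(N)=\delta$ and an adapted row with $i$th entry $a$. If $\delta<n_i$, we can also arrange that $\hat a:=n_ia-ta'$ does not belong to $\pi_i\mathcal L(N)$.

*Proof:* In case (a), put $a=1$. List the numbers $d_j$, $j\ne i$, as $\nu_1,\dots,\nu_{s-1}$. Their sum is $\nu=d-d_i=n_i-c$. Let $\Xi$ be a diagonal matrix of order $\nu$ with distinct nonzero diagonal entries, none of them a zero of $a$ or $\hat a$. This is possible because $\hat a(0)=n_i\ne0$. (If $\nu=0$, the conditions on vectors in $\mathbf C^\nu$ below are vacuous.)

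For $y_1,\dots,y_{s-1}\in\mathbf C^\nu$ and a row $p$ of $s-1$ polynomials, define
$$E(p)=\sum_l p_l(\Xi)y_l.$$
On any given space of the form $\{p: p_l\in t^{\alpha_l}\Pi_{k_l-1}\}$, the map $E$ has maximal rank for almost all $y_l$. Indeed, the choice $y_l=\Xi^{k_1+\dots+k_{l-1}-\alpha_l}(1,\dots,1)^T$ makes it a Vandermonde matrix. Fix vectors $y_l$ without zero entries such that $E$ has maximal rank on each of the three spaces
$$\mathcal T=\{p: p_l\in\Pi_{\nu_l-1}\},\qquad \mathcal S_\mu=\{p\in\Pi_\mu^{s-1}: t^{o_l}\text{ divides }p_l\}\quad(\mu=m-1,\,m).$$
Their dimensions are $\nu$, $\delta-c$, and $\delta-c+s-1$. In particular, $E$ is bijective on $\mathcal T$.

Choose $p^0\in\mathcal S_{m-1}$ in case (a), and $p^0\in\mathcal S_m$ in case (b), with the following properties:

1. $p^0_l$ vanishes at zero to order exactly $o_l$ whenever $o_l<m$.
2. The vector $z=a(\Xi)^{-1}E(p^0)$ has no zero entry.
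3. If $\delta<n_i$, then $\hat a(\Xi)z\notin E(\mathcal S_{m-1})$.

Each property excludes only finitely many proper subspaces. For the second, note that $E(\mathcal S_{m-1})=\mathbf C^\nu$ in case (a), and that $\Xi^my_1\in E(\mathcal S_m)$ in case (b). For the third, $\delta-c<\nu$ implies $\dim E(\mathcal S_m)>\dim E(\mathcal S_{m-1})$.

We now build $N$. Its $i$th row is the element of $\mathcal T$ that $E$ maps to $z$. The other rows form a square matrix $N'$ whose $l$th row is $t^{\nu_l}e_l^T-r_l$, where $r_l\in\mathcal T$ is chosen so that $E$ annihilates the row. Since the $d_j$ differ by at most one, the columns of $N$ lie in $\mathcal Q$. In each column of $N'$ the diagonal entry has strictly the highest degree, so $\det N'\ne0$.

Let $\mu\ge d-1$. The rows $uN'$ with $u_l\in\Pi_{\mu-\nu_l}$ form a space of dimension $(s-1)(\mu+1)-\nu$. By comparison of dimensions, this is the whole kernel of $E$ on $\Pi_\mu^{s-1}$. Consequently, for $b\in\Pi_{\mu-d_i}$ and $p\in\Pi_\mu^{s-1}$,
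$$\text{some }g\in\mathcal R_\mu\text{ has }\pi_ig=b\text{ and }gN=p\quad\Longleftrightarrow\quad b(\Xi)z=E(p). \tag{6}$$

Take $\mu=d-1$ in (6). The vectors $b(\Xi)z$ with $b\in\Pi_{\nu-1}$ fill $\mathbf C^\nu$, so every $p$ occurs and $N$ is regular. Taking $b=a$ and $p=p^0$ gives the required adapted row, with $\mu=m-1$ in case (a) and $\mu=m$ in case (b). Finally, (6) gives
$$\pi_i\mathcal L(N)=\{b\in\Pi_{n_i-1}:\ b(\Xi)z\in E(\mathcal S_{m-1})\}.$$
This space has dimension $(n_i-\nu)+\min\{\nu,\delta-c\}=\min\{n_i,\delta\}$. By the third property, it does not contain $\hat a$ when $\delta<n_i$. □

### 4.4 Completion of the Proof

We now make the off-diagonal entries small, so that the determinant is nearly the product of the entries controlled by Lemma 4. For a polynomial matrix $F$, let $F^\epsilon$ be obtained by multiplying its off-diagonal entries by $\epsilon$. This multiplies each row on the right by a constant diagonal matrix. For $\epsilon\ne0$, that matrix maps $\mathcal Q$ onto itself, so equivalent rows remain equivalent.

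Factor $\chi_A=a_1\cdots a_s$, with $\deg a_i=n_i$ and $a_i(0)=1$. In each of two cases we define rows $f^i$ and a matrix $G(x)$ with rows $g^i(x)$.

*Case I: $s\delta\ge n$.* Then $\delta\ge n_i$ for all $i$. Lemma 4(a) gives a regular $N_i$ and rows $b^i_0,\dots,b^i_{n_i-1}\in\mathcal L(N_i)$, with $\pi_ib^i_k=t^k$ and $b^i_0$ adapted. Write $a_i=1+\sum_{k=1}^{n_i}a_{ik}t^k$, and put
$$f^i=b^i_0+t\sum_{k=1}^{n_i}a_{ik}b^i_{k-1},\qquad g^i(x)=b^i_0+x_{i0}f^i+\sum_{k=1}^{n_i-1}x_{ik}b^i_k.$$
The row $f^i$ is adapted to $N_i$ and has $i$th entry $a_i$. There are $n$ parameters, and we define $H(x)=\chi_{G(x)^\epsilon}$.

At $\epsilon=0$, the equation $H(x)=H(0)=1$ forces every diagonal entry of $G(x)$ to be constant. The coefficient of $t^{n_i}$ gives $x_{i0}=0$, and then all $x_{ik}=0$. Thus $x=0$ is an isolated solution.

*Case II: $s\delta\le n-1$.* Then $\delta\le n_i$ for all $i$, and $\delta<n_1$. Lemma 4(b) gives a regular $N_i$, an adapted row $f^i$ with $i$th entry $a_i$, and rows $b^i_1,\dots,b^i_\delta\in\mathcal L(N_i)$ with independent $i$th entries. We also have $\hat a_1\notin\pi_1\mathcal L(N_1)$. Put
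$$g^i(x)=f^i+\sum_{k=1}^\delta x_{ik}b^i_k,\qquad H(x)(t)=\chi_{G(x)^\epsilon}(\tau t),\qquad \tau=1+x_0.$$
There are $s\delta+1$ parameters.

Suppose that $\epsilon=0$, that $x$ is small, and that $H(x)=H(0)=\chi_A$. Up to scalars, $\chi_A$ has finitely many divisors, so $G(x)_{ii}(\tau t)$ must be a multiple of the nearby polynomial $a_i(t)$. Comparison of leading coefficients shows that the multiplier is $\tau^{n_i}$. For $i=1$ this gives
$$\tau^{n_1}a_1(t/\tau)-a_1(t)\in\pi_1\mathcal L(N_1).$$
The left side vanishes at $\tau=1$, and its derivative with respect to $\tau$ there is $\hat a_1\notin\pi_1\mathcal L(N_1)$. Hence $\tau=1$, and then all $x_{ik}=0$. Again $x=0$ is an isolated solution.

*Perturbation.* In either case, let $F_0$ have rows $f^i$. For $F$ near $F_0$, replace the $f^i$ in the formula for $g^i(x)$ by the rows of $F$, and replace $N_i$ and $b^i_k$ by the perturbations from Lemma 3(b). As $(F,\epsilon)\to(F_0,0)$, the resulting map $H$ converges uniformly, on a small ball about $x=0$, to the map just examined. If the ball is small enough and $F$ is close enough to $F_0$, each $g^i(x)$ is adapted to the perturbed $N_i$.

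By Lemma 3(a), $g^i(x)$ is then equivalent to row $i$ of $F$. In Case I this requires $x_{i0}\ne0$. That holds whenever $H(x)$ is admissible, because a row in $\mathcal R_{m-1}$ would make the degree of the determinant less than $n$. In Case II, all values of $H$ on the ball are close to $\chi_A$ and hence admissible.

For small $\epsilon\ne0$, the matrix $F^\epsilon$ is proper. Let $(A',V')$ be any pair that it represents. Since a class is closed under multiplication by nonzero scalars, Lemma 2(c) shows that $\mathcal P(A',V')$ contains every admissible value of $H$ on the ball. Fact 3 now gives a neighborhood $\mathcal U$ of $F_0$ and a number $\epsilon_0>0$ such that the following holds for $F\in\mathcal U$ and $0<\epsilon<\epsilon_0$.

- In Case I, $\mathcal P(A',V')$ contains all admissible polynomials near the constant $1$. It therefore contains every admissible $\chi$, because $\chi(\alpha t)\to1$ as $\alpha\to0$. (A related use of homogeneity appears in pole placement [15].)
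- In Case II, $\dim\mathcal P(A',V')\ge s\delta+1$. If $s\delta=n-1$, then also $\chi_A\in\mathcal P(A',V')$.

*Return to the given matrix.* Regard the $n$ nonconstant coefficients of the diagonal entries of $F$ as unknowns, keeping the other coefficients equal to those of $F_0$. At $\epsilon=0$, the equation $\chi_{F^\epsilon}=\chi_A$ has the isolated solution $F_0$. By Fact 3, it has a solution $F\in\mathcal U$ for some $0<\epsilon<\epsilon_0$.

Let this $F^\epsilon$ represent $(A',V')$. Then $\chi_{A'}=\chi_A$, and by Lemma 2(b) the conclusions above hold for all pairs near $(A',V')$. Replacing the zero superdiagonal entries in the Jordan form of $A'$ by small nonzero numbers gives nonderogatory matrices arbitrarily close to $A'$, with the same eigenvalues. These matrices are similar to $A$. The conclusions therefore hold for $A$ itself and a nonempty open set of $V$. By Fact 2, they hold for almost all $V$. Together with section 4.1, this proves (a) and (b).

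*Proof of (c).* Let $s\delta=n-1$, and let $\chi$ be admissible. Apply the preceding construction to a companion matrix with polynomial $\chi$. It shows that the set of pairs $(A',V')$ with $\chi\in\mathcal P(A',V')$ has interior points. By Fact 2, this set contains a nonempty Zariski open set $\Omega$. The same is true with $\chi_A$ in place of $\chi$.

We can therefore choose $(C,V')\in\Omega$ in general position with $\chi_A\in\mathcal P(C,V')$. Take $B\in\mathcal C(C,V')$ with $\chi_B=\chi_A$, and write $C=BX$ with $X\in\mathcal E(B,V')$.

Every pair $(\tilde B,\tilde V)$ near $(B,V')$ is in general position. The algebra $\mathcal E(\tilde B,\tilde V)$ is defined by linear equations that vary continuously, and by Theorem 1(b) its dimension is constant. So it contains a matrix $\tilde X$ near $X$. Then $(\tilde B\tilde X,\tilde V)$ lies in $\Omega$ and has the same class as $(\tilde B,\tilde V)$. Thus $\chi\in\mathcal P(\tilde B,\tilde V)$ for all pairs near $(B,V')$.

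As before, matrices similar to $A$ lie arbitrarily close to $B$, and Fact 2 gives $\chi\in\mathcal P(A,V)$ for almost all $V$. This completes the proof of Theorem 4. □

As an example, take a nonsingular nonderogatory matrix of order $900$. For almost all triples of initial residuals, Theorem 4 gives the following values.

| Steps $m$ | $\le399$ | $400$ | $425$ | $449$ | $\ge450$ |
|---|---|---|---|---|---|
| $\dim\mathcal P(A,V)$ | $900$ | $892$ | $442$ | $10$ | $1$ |

The three Krylov spaces already span $\mathbf C^{900}$ at $m=300$. Every nonzero spectrum nevertheless remains possible for another $99$ steps.

## 5 Conclusions and Open Questions

The freedom to prescribe eigenvalues found in [8] is not confined to one initial residual. For a nonsingular nonderogatory matrix and almost all initial residuals, the residuals of two complete GMRES computations are consistent with every nonzero spectrum. With $s\ge3$ computations, the attainable spectra have full dimension exactly as long as $s\delta\ge n-1$. Once $m\ge n/(s-1)$, the Krylov residual spaces determine the matrix up to a scalar.

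In the borderline case $s\delta=n-1$, we have not decided whether the exceptional set of initial residuals can be chosen independently of the spectrum. We have also not treated computations of unequal lengths.

The proofs use the complex field, through Facts 1 to 3. It remains open which spectra can be attained by real matrices when the data are real. The proofs also give no bound on the condition numbers of the matrices constructed.

## References

[1] M. Arioli, V. Pták, and Z. Strakoš, "Krylov Sequences of Maximal Length and Convergence of GMRES," BIT 38 (1998), pp. 636-643.

[2] F. Chen and K. M. Soodhalter, "Constraints on Admissible Behavior of GMRES Applied to Tridiagonal Toeplitz Systems," arXiv:2609.24751, 2026.

[3] K. Du, J. Duintjer Tebbens, and G. Meurant, "Any Admissible Harmonic Ritz Value Set is Possible for GMRES," Electron. Trans. Numer. Anal. 47 (2017), pp. 37-56.

[4] J. Duintjer Tebbens and G. Meurant, "Any Ritz Value Behavior is Possible for Arnoldi and for GMRES," SIAM J. Matrix Anal. Appl. 33 (2012), pp. 958-978.

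[5] V. Fock and A. Goncharov, "Moduli Spaces of Local Systems and Higher Teichmüller Theory," Publ. Math. IHÉS 103 (2006), pp. 1-211.

[6] S. Friedland, "On Inverse Multiplicative Eigenvalue Problems for Matrices," Lin. Alg. Appl. 12 (1975), pp. 127-137.

[7] A. Greenbaum, V. Pták, and Z. Strakoš, "Any Nonincreasing Convergence Curve is Possible for GMRES," SIAM J. Matrix Anal. Appl. 17 (1996), pp. 465-469.

[8] A. Greenbaum and Z. Strakoš, "Matrices that Generate the Same Krylov Residual Spaces," in *Recent Advances in Iterative Methods*, IMA Vol. Math. Appl. 60, Springer, New York, 1994, pp. 95-118.

[9] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, Wiley, New York, 1978.

[10] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[11] T. Kailath, *Linear Systems*, Prentice-Hall, Englewood Cliffs, 1980.

[12] M. Kubínová and K. M. Soodhalter, "Admissible and Attainable Convergence Behavior of Block Arnoldi and GMRES," SIAM J. Matrix Anal. Appl. 41 (2020), pp. 464-486.

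[13] P. Matalon and N. Spillane, "Any Nonincreasing Convergence Curves are Simultaneously Possible for GMRES and Weighted GMRES, as well as for Left and Right Preconditioned GMRES," arXiv:2506.17193, 2025.

[14] M. S. Ravi, J. Rosenthal, and X. A. Wang, "On Decentralized Dynamic Pole Placement and Feedback Stabilization," IEEE Trans. Automat. Control 40 (1995), pp. 1603-1614.

[15] J. Rosenthal and X. A. Wang, "Output Feedback Pole Placement with Dynamic Compensators," IEEE Trans. Automat. Control 41 (1996), pp. 830-843.

[16] Y. Saad and M. H. Schultz, "GMRES: A Generalized Minimal Residual Algorithm for Solving Nonsymmetric Linear Systems," SIAM J. Sci. Stat. Comput. 7 (1986), pp. 856-869.

[17] E. Vecharynski and J. Langou, "Any Decreasing Cycle-Convergence Curve is Possible for Restarted GMRES," arXiv:0907.3573, 2009.
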